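# ON CONTINUOUS SOLUTION OPERATORS, COMPACT PERTURBATIONS AND HEMIVARIATIONAL INEQUALITIES FOR NONDEGENERATE NONMONOTONE SCALAR LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar equations $-\operatorname{div}\sigma(x,\nabla u)=f$ in dimension $n\ge2$, with a coercive flux of standard $p$-growth which need not be monotone. We call the flux nondegenerate if it is strictly monotone on the set of points that are monotonically related to all others. Strictly monotone fluxes and real analytic fluxes are nondegenerate. Within this class, we construct a weak solution that depends continuously, in the norm of $W^{1,p}$, on the flux, the load and the boundary values. For fluxes independent of $x$, nondegeneracy is also necessary for such a solution operator, and it is equivalent to solvability under every continuous perturbation with relatively compact range. For nondegenerate laws, we deduce a continuous solution operator for forward-backward parabolic equations when $p\ge 2n/(n+2)$, and an existence theorem of Leray–Lions type for coercive triangular systems of variational-hemivariational inequalities.

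*Key words and phrases:* Nonmonotone laws, continuous selections, compact perturbations, convex integration, hemivariational inequalities.

2020 *Mathematics Subject Classification.* 35J62, 47J20, 49J53, 54C65.

## 1. INTRODUCTION

Leray and Lions [12] solved the problem

$$\text{(P)}\qquad \text{find } u\in W_0^{1,p}(\Omega)\text{ such that } -\operatorname{div}\sigma(x,u,\nabla u)+b(x,u,\nabla u)=f$$

under hypotheses of three kinds: growth, coercivity, and strict monotonicity of $\sigma$ in the gradient. The last one supplies compactness, and it led to the pseudomonotonicity of Brézis [3]. The theory of hemivariational inequalities [16] has the same basis. Thus Kalmoun [10, Theorem 5.2] derived from Ky Fan's inequality an existence theorem in which the operator is pseudomonotone and the nonconvex energy has a pseudomonotone or quasi-pseudomonotone gradient. Such assumptions suit nonconvex terms of lower order. They do not reach a nonmonotone principal part, since for scalar equations pseudomonotonicity forces the flux to be monotone [1].

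For nonmonotone fluxes one may use Young measure solutions [5]. Exact solutions have been constructed for one-dimensional and radial diffusions [8, 20, 11], and under structural conditions on the graph of the flux [7, 13]. To our knowledge, these constructions do not give solutions that depend continuously on the data. That dependence is what a fixed point argument needs in order to treat (P) or a coupled system.

Our aim is to find the condition under which it is available. Call $\xi$ a *point of monotonicity* of a continuous map $\sigma:\mathbb R^n\to\mathbb R^n$ if $(\sigma(\xi')-\sigma(\xi))\cdot(\xi'-\xi)\ge0$ for all $\xi'$. The condition is

$$\text{(ND)}\qquad (\sigma(\xi')-\sigma(\xi))\cdot(\xi'-\xi)>0\quad\text{whenever }\xi\ne\xi'\text{ are both points of monotonicity.}$$

For a monotone flux this is strict monotonicity, but (ND) asks nothing at points where monotonicity fails. For scalar equations with coercive fluxes of standard growth and $n\ge2$, we show that (ND) yields a norm continuous solution operator (Theorem 4.5). For fluxes independent of $x$ we prove the converse (Theorem 4.6).

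Section 2 fixes the notation. In Section 3 we show that the lamination hull of a nondegenerate law contains a strictly monotone graph that depends continuously on the law. In Section 4 we build the solution operator by alternating fine oscillations with the solution of monotone problems, and we treat the Dirichlet and parabolic problems. Section 5 contains the application to variational-hemivariational inequalities, including (P) and triangular systems.

## 2. DEFINITIONS AND NOTATIONS

Fix $n\ge2$, $1<p<\infty$, $p'=p/(p-1)$ and $\kappa>0$. We write $s\wedge t=\min(s,t)$. For $z=(\xi,\eta)\in Y=\mathbb R^n\times\mathbb R^n$ and $h\ge0$, put

$$q(z)=\xi\cdot\eta,\qquad W(z)=|\xi|^p+|\eta|^{p'},\qquad z^\pm=\xi\pm\eta,\qquad \Gamma_h=\{\kappa W\le q+h\}.$$

Then $4q(z)=|z^+|^2-|z^-|^2$, so $z\mapsto z^+$ is proper on $\Gamma_h$. We shall often use the following facts, the last of which comes from Young's inequality:

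$$y^+=z^+\ \Longrightarrow\ q(y-z)\le0,\text{ with equality only if }y=z; \tag{2.1}$$

$$q((1-t)z+ty)=(1-t)q(z)+tq(y)-t(1-t)q(z-y); \tag{2.2}$$

$$q(y-z)\ge\tfrac\kappa2W(y)-h-CW(z)\qquad(y\in\Gamma_h,\ z\in Y). \tag{2.3}$$

A pair $y,z$, or the segment $[y,z]$, is *null* if $q(y-z)=0$. This is the wave cone condition of the div-curl system [18]. A set is *null-convex* if it contains the segment joining each of its null pairs. A function is null-convex if it is convex on null segments. By (2.2), every function $q(\cdot-a)$ is affine on null segments. Hence $\Gamma_h$ and $\{q(\cdot-a)\ge0\}$ are null-convex.

A *null subspace* is a space $\{z^+=Rz^-\}$ with $R$ orthogonal. Every $z$ with $q(z)=0$ lies in one. Examples are $\{0\}\times\mathbb R^n$ and $\mathbb R^n\times\{0\}$.

A set $M\subset Y$ is monotone if $q(y-z)\ge0$ for all $y,z\in M$. By Minty's theorem it is maximal exactly when $z\mapsto z^+$ maps it onto $\mathbb R^n$, and then $z^-$ is a nonexpansive function of $z^+$ on $M$. Maximal monotone sets are null-convex.

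A *monotone graph* is a maximal monotone set contained in some $\Gamma_h$. It is *strict* if it has no null pair of distinct points. A monotone graph and its inverse are bounded on bounded sets, hence everywhere defined. A strict one is therefore the graph of a homeomorphism of $\mathbb R^n$.

A *law* is a closed set $K\subset\Gamma_h$ in which the equation $z^+=\psi(z)$ has a solution for every bounded continuous $\psi:Y\to\mathbb R^n$. This is an essentiality condition of the kind used in [6]. By Tietze's theorem, one may equally let $\psi$ be defined on $K$ only. Closed supersets of a law in $\Gamma_h$ are laws. So are its images under continuous maps into $\Gamma_h$ with bounded displacement. A monotone law is a monotone graph.

If a set-valued map $\sigma$ on $\mathbb R^n$ has nonempty convex values and a closed graph contained in $\Gamma_h$, then this graph is a law. To see this, apply Kakutani's theorem to

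$$(\xi,\eta)\mapsto\{\operatorname{pr}_R(\psi(\xi,\eta)-\eta)\}\times\sigma(\xi),$$

where $\operatorname{pr}_R$ is the projection onto the ball of radius $R$. If the projection were active at a fixed point, we would have $R^2\le R\sup|\psi|+h$, which is false for large $R$.

The number $h$ is regarded as part of a law, and every set constructed from $K$ in Section 3 is given the same $h$. The space $\mathcal E$ of laws carries Kuratowski convergence of the sets together with convergence of $h$. By properness, limits of laws are laws. So $\mathcal E$ is separable and metrizable, and it is compact over compact ranges of $h$. The function $D_K(z)=\min_{a\in K}W(z-a)$ is continuous on $\mathcal E\times Y$. Since $K$ contains a point with $a^+=0$,

$$D_K(z)\le C(W(z)+h),\qquad D_K(y+z)\le C(D_K(y)+W(z)). \tag{2.4}$$

The *hull* $\widehat K\subset\Gamma_h$ is the smallest closed null-convex set containing $K$. The *core* of $K$ is

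$$K^\circ=\{z\in Y: q(z-c)\ge0\text{ for all }c\in K\}.$$

It is null-convex, and the relation $z\in K^\circ$ is closed in $(K,z)$. If $z\in K^\circ$, then $q(\cdot-z)\ge0$ on $\widehat K$. So (2.1) shows that

$$K^\circ\text{ lies in every law contained in }\widehat K. \tag{2.5}$$

We call $K$ *nondegenerate* if $K^\circ$ has no null pair of distinct points. For the graph of a continuous map this is (ND). The degenerate laws form the projection of a $\sigma$-compact set of triples $(K,z,z')$. Hence the space $\mathcal E_0$ of nondegenerate laws is a $G_\delta$ in $\mathcal E$, and it is Polish.

Let $O$ be a bounded open subset of $\mathbb R^n$ or of $\mathbb R^n\times\mathbb R$. For $x\in O$, let $\bar x$ denote the first $n$ coordinates, on which $\nabla$ and $\operatorname{div}$ act. Put

$$X=L^p(O)^n\times L^{p'}(O)^n,\qquad Q(z)=\int_Oq(z),\qquad \|z\|_0=|O|^{-1}\int_O|z|\wedge1.$$

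For a separable metric space $E$, let $L^0(E)$ be the space of measurable maps $O\to E$, with convergence in measure.

Let $\mathcal W$ be the space of trigonometric polynomials $w=(\nabla\phi,d)$ on $\mathbb T=\mathbb R^n/\mathbb Z^n$ with mean zero and $\operatorname{div}d=0$. By Fejér summation, its closure in $L^p\times L^{p'}$ contains every mean zero pair in that space whose components are curl-free and divergence-free, respectively. An *oscillation* is a family of the form

$$w_\lambda(x)=\sum_{i=1}^m\chi_i(x)w_i(\lambda\bar x),\qquad \chi_i\in L^\infty(O),\quad w_i\in\mathcal W,\quad\lambda\ge1.$$

We use four standard tools.

**(T1)** Let $F(x,y)$ be measurable in $x$ and continuous in $y\in\mathbb T$, with $\sup_y|F|\in L^1(O)$. Then $\int_OF(x,\lambda\bar x)\,dx\to\int_O\int_{\mathbb T}F$ as $\lambda\to\infty$.

**(T2)** Up to an error that is arbitrarily small in $X$, uniformly in $\lambda$, the coefficients of an oscillation may be taken in $C_c^\infty(O)$. In that case $w_\lambda-(\nabla\phi_\lambda,d_\lambda)\to0$ uniformly, where $\phi_\lambda,d_\lambda$ are smooth and supported in a fixed compact set, $\operatorname{div}d_\lambda=0$, and $\phi_\lambda\to0$ uniformly. If there is a last variable $t$, then also $\partial_t\phi_\lambda\to0$ uniformly. Indeed, write $w_i=(\nabla\phi_i,\operatorname{div}A_i)$ with $A_i$ periodic and skew-symmetric, and take

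$$\phi_\lambda=\lambda^{-1}\sum\chi_i\phi_i(\lambda\bar x),\qquad d_\lambda=\lambda^{-1}\operatorname{div}\sum\chi_iA_i(\lambda\bar x).$$

**(T3)** Let $\Sigma$ be a metric space. Suppose that, for each $s_0\in\Sigma$, a statement about $(s,t)\in\Sigma\times(0,1]$ holds for all $(s,t)$ near $(s_0,0)$. Then it holds along the graph of some continuous function $t(s)>0$. This follows from a partition of unity. The same applies to large parameters.

**(T4)** Let $\Sigma,E$ be separable metric spaces and $E'$ a Polish space. Let $\Phi:E\to2^{E'}$ be lower semicontinuous, with nonempty closed values. For every continuous $s\mapsto e_s$ from $\Sigma$ to $L^0(E)$, there is a continuous $s\mapsto y_s\in L^0(E')$ with $y_s(x)\in\Phi(e_s(x))$ a.e.

Statement (T4) follows from the theorem of Bressan and Colombo [2]: a lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of a Bochner space $L^1(O;Z)$ has a continuous selection. Embed $E'$ as a closed bounded subset of a separable Banach space $Z$. The sets of measurable selections of $\Phi(e_s)$ are nonempty, closed and decomposable. They are lower semicontinuous in $s$, because $\operatorname{dist}(y,\Phi(e_{s_j}))\to0$ in measure whenever $y\in\Phi(e_s)$ a.e. and $s_j\to s$.

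## 3. MONOTONE GRAPHS IN THE HULL OF A LAW

### 3.1. A Selection Result.

Let $M,P\subset\Gamma_h$ be monotone graphs, $a\in\Gamma_h$, $N$ a null subspace and $0\le\theta\le\frac12$. Define

$$a*P=\{a\}\cup\{y\in P:q(y-a)\ge0\}\cup\bigcup\{[a,y]:y\in P,\ q(y-a)=0\},$$

$$L_N^\theta(M,P)=\{(1-\theta)z+\theta y: z\in M,\ y\in P,\ z-y\in N\}.$$

The first operation replaces part of $P$ by a cone with vertex $a$. The second is a version of the layering formula of homogenization. For two points $w,w'$ of $L_N^\theta(M,P)$, with the obvious notation, (2.2) gives

$$q(w-w')=(1-\theta)q(z-z')+\theta q(y-y'). \tag{3.1}$$

**Lemma 3.1.** *Both sets are monotone graphs. They depend continuously on $(a,P)$ and on $(M,P,\theta)$, and each lies in every null-convex set containing its ingredients. Moreover, $P$ meets $z+N$ for every $z\in M$.*

*Proof.* The inclusion statement is clear.

The first two parts of $a*P$ form a monotone set. Any maximal monotone extension of that set contains $a*P$, so $a*P$ is monotone. Given $\zeta\ne a^+$, let $y_s\in P$ satisfy $y_s^+=a^++s(\zeta-a^+)$. If $q(y_1-a)\ge0$, then $y_1\in a*P$. Otherwise (2.3) gives $s>1$ with $q(y_s-a)=0$, and then $a+(y_s-a)/s\in a*P$. In both cases we have a point with $z^+=\zeta$, so $a*P$ is maximal.

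The second set is monotone by (3.1). Fix $\zeta$. For $e\in\mathbb R^n$, let $z\in M$ and $y\in P$ be determined by $z^+=\zeta+\theta e$ and $y^+=\zeta-(1-\theta)e$. Let $R$ be the matrix defining $N$. For $0<t<1$, the map $e\mapsto tR(z^--y^-)$ is a contraction. At its fixed point $q(z-y)\le0$, so (2.2) gives

$$(1-\theta)q(z)+\theta q(y)\le|\zeta|^2/4.$$

This bounds $z$, and then (2.3) bounds $y$, in terms of $|\zeta|$ and $h$ alone. Letting $t\to1$, we obtain $w\in L_N^\theta(M,P)$ with $w^+=\zeta$. The same bounds hold for every decomposition of such a $w$. For $\theta=0$, maximality gives $L_N^0(M,P)=M$, which is the last assertion.

Finally, let the ingredients converge. By these bounds and (2.3), every subsequential limit of the constructed graphs lies in the graph constructed from the limit ingredients. By maximality, the two are equal. □

**Lemma 3.2.** *The hull of every law contains a monotone graph.*

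*Proof.* Let $Z$ be a null-convex law and $a\in Z$. Let $Z_+$, $Z_0$, $Z_-$ be the parts of $Z$ on which $q(\cdot-a)$ is $\ge0$, $=0$, $\le0$. We claim that $Z_+$ is a law.

If not, there is a continuous $F:Z_+\to\mathbb R^n\setminus\{0\}$ with $F(z)-z^+$ bounded. By null-convexity, $Z_0$ is star-shaped about $a$, so $F|_{Z_0}$ is homotopic to a constant. By Borsuk's homotopy extension theorem, $F|_{Z_0}$ extends without zeros to $Z_-$, which is compact by (2.3). Gluing the two maps shows that $Z$ is not a law, a contradiction.

By properness, the intersection of a decreasing chain of laws is a law. Zorn's lemma therefore gives a minimal null-convex law $Z\subset\widehat K$. By the claim, $Z_+=Z$ for every $a\in Z$. Hence $Z$ is monotone. □

By a *selection* we mean a continuous map $P$ on $\mathcal E$ such that $P(K)$ is a monotone graph contained in $\widehat K$.

**Theorem 3.3.** *For every $K\in\mathcal E$ and every monotone set $A\subset\widehat K$, there is a selection $P$ with $A\subset P(K)$.*

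*Proof.* Let $\mathcal M(K)$ be the set of monotone graphs in $\widehat K$, and let $K_j\to K$. After passing to a subsequence, we may assume that $\widehat K_j\to Z$ and that some sequence $M_j\in\mathcal M(K_j)$ converges. Let $\mathcal M_\infty$ be the set of limits of all convergent sequences $M_j\in\mathcal M(K_j)$. It is nonempty and compact, and its members lie in $Z$.

By Lemma 3.1, $a*M\in\mathcal M_\infty$ whenever $a\in Z$ and $M\in\mathcal M_\infty$. If $\{a_1,\dots,a_m\}\subset Z$ is monotone, then $a_m*(\cdots*(a_1*M))$ contains all the $a_i$. By compactness, every monotone subset of $Z$ lies in a member of $\mathcal M_\infty$.

Applying this to null pairs, we see that $Z$ is null-convex. Since $K\subset Z$, it follows that $\widehat K\subset Z$, and so $\mathcal M(K)\subset\mathcal M_\infty$. Thus $\mathcal M$ is lower semicontinuous. The constant sequence $K_j=K$ shows that $A$ lies in a member of $\mathcal M(K)$.

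A monotone graph is single-valued a.e. and is determined by those values. We may therefore identify it with an element of $E=L^1(\mathbb R^n,e^{-|\xi|}d\xi)^n$. For bounded $h$, convergence of graphs implies dominated convergence a.e. By compactness, it is then equivalent to convergence in $E$. The set $\mathcal M(K)$ is compact in $E$, and it is convex by Lemma 3.1 with $N=\{0\}\times\mathbb R^n$.

We conclude by Michael's theorem [14]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph. □

### 3.2. Strict Graphs.

We say that $(N,P)$ *separates* $z,z'$ if $q(y-y')>0$ for all $y\in P\cap(z+N)$ and $y'\in P\cap(z'+N)$. By (2.3), this is an open condition on $(P,z,z')$.

**Lemma 3.4.** *Let $z\ne z'$ be a null pair of a monotone graph $M\subset\widehat K$, with $z\notin K^\circ$. Then some $(N,P)$ with $P\subset\widehat K$ separates $z,z'$.*

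*Proof.* Put $e=z'-z$, $z_t=z+te$ and $\ell(y)=q(y-z)-q(y-z')$. The function $\ell$ is affine and invariant under translation along $e$. Also $\ell(z_t)=0$ and $q(y-z_t)=q(y-z)-t\ell(y)$. For any null subspace $N$,

$$q(y-y')=(t-t')(\ell(y)-\ell(y'))\qquad(y\in z_t+N,\ y'\in z_{t'}+N). \tag{3.2}$$

Choose $s\in(0,1)$ with $z_s\notin K^\circ$. By Theorem 3.3, there is a monotone graph $P_0\subset\widehat K$ for which

$$G=\{y\in P_0:q(y-z_s)<0\}$$

is nonempty. This set is bounded and relatively open in $P_0$.

Suppose that $\ell=0$ on $G$. For $y\in G$, let $y_t\in P_0$ satisfy $y_t^+=y^++te^+$. For small $|t|$ we have $y_t\in G$, and hence $q(y_t-y-te)=q(y_t-y)\ge0$. By (2.1), $y_t=y+te$. Since $q(\cdot-z_s)$ is constant on the line $y+\mathbb Re$, the set $G$ meets that line in an open and closed subset. This contradicts boundedness.

So there is $y\in G$ with $\ell(y)\ne0$. Choose $t\in\mathbb R$ with $q(y-z_t)=0$, and a null subspace $N\ni y-z_t$. Since $z_s\in M$, Lemma 3.1 gives a point $c\in P_0\cap(z_s+N)$. By (3.2),

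$$0\le q(y-c)=q(y-z_s)-(t-s)\ell(c),$$

so $\ell(c)\ne0$. After exchanging $z$ and $z'$ if necessary, we may assume that $\ell(c)>0$.

By (3.2), the pair $c,z_{s/2}$ is monotone. It therefore lies in a monotone graph $P\subset\widehat K$. Let $y\in P\cap(z+N)$ and $y'\in P\cap(z'+N)$. Monotonicity and (3.2) give $\ell(y)\le0<\ell(c)\le\ell(y')$. Hence $q(y'-y)=\ell(y')-\ell(y)>0$. □

**Theorem 3.5.** *There is a selection $P$ such that $P(K)$ is strict for every $K\in\mathcal E_0$.*

*Proof.* With $E$ as in the proof of Theorem 3.3, the selections form a closed subset $\mathcal P$ of the Fréchet space $C(\mathcal E;E)$. The set of triples $(K,z,z')$ with $z\ne z'$, $q(z-z')=0$ and $z\notin K^\circ$ is a countable union of compact sets $\Delta$. For each of them, let

$$\mathcal P_\Delta=\{P\in\mathcal P:\text{no }(K,z,z')\in\Delta\text{ has }z,z'\in P(K)\}.$$

This set is open. By Baire's theorem, it is enough to prove that it is dense.

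Let $P\in\mathcal P$, and let $\Delta'$ be the compact set of triples in $\Delta$ with $z,z'\in P(K)$. By Lemma 3.4 and Theorem 3.3, there are null subspaces $N_i$ and selections $P_i$, $1\le i\le m$, such that each triple in $\Delta'$ is separated by some $(N_i,P_i(K))$. Define $P^\theta(K)$ by applying the operations $L_{N_i}^\theta(\,\cdot\,,P_i(K))$ in turn to $P(K)$. Then $P^\theta\to P$ in $\mathcal P$ as $\theta\to0$.

Suppose that $P^\theta\notin\mathcal P_\Delta$ along a sequence $\theta\downarrow0$, and take corresponding triples in $\Delta$. By (3.1), all the auxiliary pairs $y_i,y_i'\in P_i(K)$ used in their construction are null. These pairs are bounded, and the intermediate points differ from the final ones by at most $C\theta$. A subsequence therefore converges to a triple in $\Delta'$ that no $(N_i,P_i(K))$ separates. This is a contradiction. □

From now on $P$ denotes this selection. For $K\in\mathcal E_0$ we regard $P=P(K)$ also as a homeomorphism of $\mathbb R^n$. For $0\le t\le\frac12$, define $S_t(\xi,\eta)=(\xi',\eta')$ by

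$$\eta'=(1-t)\eta+tP\xi,\qquad \xi'=(1-t)\xi+tP^{-1}\eta'.$$

This is a homeomorphism of $Y$ which fixes the points of $P(K)$ and maps $\widehat K$ into itself. Both $S_tz$ and $S_t^{-1}z$ are continuous in $(K,t,z)$. Since $P(K)$ is strict,

$$q(S_ty-S_tz)>(1-t)^2q(y-z)\qquad(y\ne z,\ t>0). \tag{3.3}$$

By two applications of Lemma 3.1, $S_t$ maps monotone graphs in $\widehat K$ to monotone graphs. By (3.3), the images are strict when $t>0$.

### 3.3. An Approximation Result.

We need to measure how much oscillation is required to bring a point of the hull to $K$. Put

$$\nu_K(z,a)=\inf\Big\{\liminf_j\int_{\mathbb T}|z+w_j-a|\wedge1\ :\ w_j\in\mathcal W,\ \int_{\mathbb T}D_K(z+w_j)\to0\Big\},$$

with $\inf\emptyset=\infty$. Directly from the definition, $\nu_K(a,a)=0$ for $a\in K$, and

$$\nu_K(z,a')\le\nu_K(z,a)+|a-a'|\wedge1,\qquad \operatorname{dist}(z,K)\wedge1\le\nu_K(z,z). \tag{3.4}$$

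**Lemma 3.6.** *The function $\nu_K(\cdot,a)$ is lower semicontinuous and null-convex. Consequently it is at most $1$ on $\widehat K$, and for $K\in\mathcal E_0$,*

$$\nu_K(S_tz,a)\le\nu_K(z,a)+2t\qquad(z\in\widehat K). \tag{3.5}$$

*Proof.* Lower semicontinuity follows from (2.4) and a diagonal argument.

Let $z=tz_1+(1-t)z_2$, where $z_1,z_2$ is a null pair, and let $w_1,w_2\in\mathcal W$. Since $n\ge2$, we can approximate $z_1-z_2$ as closely as we wish by $e=(\xi,\eta)$ with $\xi\parallel k$ and $\eta\perp k$, for some $k\in\mathbb Z^n\setminus\{0\}$. Let $\chi$ be the indicator of $\{y\in\mathbb T:k\cdot y\in[0,t)\bmod1\}$. For $j\in\mathbb N$, put

$$u_j(y)=\chi(y)\big(z_1+w_1(jy)\big)+(1-\chi(y))\big(z_2+w_2(jy)\big).$$

The field $(\chi-t)e$ lies in the closure of $\mathcal W$. By (T2) on the unit cube, the distance from $u_j-z$ to $\mathcal W$ in $L^p\times L^{p'}$ is therefore at most $C|z_1-z_2-e|+o(1)$. By (T1), for $F=D_K$ and for $F=|\cdot-a|\wedge1$,

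$$\int F(u_j)\to t\int F(z_1+w_1)+(1-t)\int F(z_2+w_2).$$

Take $w_1,w_2$ from nearly minimizing sequences and use (2.4). This proves null-convexity.

The set $\{\nu_K(\cdot,a)\le1\}$ is now closed, null-convex and contains $K$, so it contains $\widehat K$. Finally, $S_t$ consists of two null moves of weight $t$ toward points of $P(K)$, which gives (3.5). □

The next theorem moves a law slightly, so that each of its points lies on a strict graph along which $\nu_K$ is locally small. Fix $0<\delta\le1/10$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and put

$$\mathcal B=\{\beta=(K,r,a,\zeta): K\in\mathcal E_0,\ 0\le r\le\delta,\ a\in K,\ \zeta\in\mathbb B\}.$$

**Theorem 3.7.** *There is a continuous map $\pi:\mathcal B\to Y$ with $|\pi(\beta)-a|\le2r$ and with the following properties.*

(i) *The set $K_r=\{\pi(K,r,a,\zeta):a\in K,\ \zeta\in\mathbb B\}$ belongs to $\mathcal E_0$ and depends continuously on $(K,r)$. It equals $K$ for $r=0$.*

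(ii) *For each point of $\mathcal B$ with $r>0$ there are a neighborhood $U$, a number $\rho\in(0,1]$ and a continuous family of strict monotone graphs $M(\beta)$, $\beta\in U$, such that $\pi(\beta)\in M(\beta)\subset\widehat K$ and*

$$\nu_K(y,y)\le9\delta\qquad\text{for } y\in M(\beta),\ |y-\pi(\beta)|\le\rho.$$

*Proof.* Let $b=b(\beta)$ be the point of $a*P(K)$ with

$$b^+=a^++r\big(\operatorname{dist}(a,P(K))\wedge1\big)\zeta.$$

By monotonicity, $|b-a|\le|b^+-a^+|$. So either $b=a$, or $b=(1-s)a+sy$ with $s\le r$, $y\in P(K)$ and $q(y-a)=0$. Hence

$$|b-a|\le r,\qquad\nu_K(b,a)\le r. \tag{3.6}$$

Choose a continuous function $L(K,a)\ge1$ such that $|S_ty-y|\le tL(K,a)$ for $|y-a|\le1$ and $t\le\frac12$. Put

$$t(\beta)=r/L(K,a),\qquad\pi(\beta)=S_{t(\beta)}b(\beta).$$

Then $\pi(\beta)\in\widehat K$ and $|\pi(\beta)-b|\le r$.

(i) Since the displacement is bounded, $K_r$ and its subset

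$$\widetilde K_r=\{\pi(K,r,a,0):a\in K\}$$

are laws that depend continuously on $(K,r)$.

Suppose that $r>0$ and that the core of $K_r$ contains a nontrivial null segment. Since $P(K)$ is strict, the segment has a point $w\notin P(K)$. By (2.5), $w\in\widetilde K_r$. Thus $w=S_ta$ with $a\in K\setminus P(K)$ and $t=r/L(K,a)$. Then $K_r$ contains a neighborhood of $w$ in the strict graph $M=S_t(a*P(K))$. For $w'$ on the segment and close to $w$, the point $y\in M$ with $y^+=w'^+$ belongs to $K_r$. Hence $q(y-w')\ge0$, and $y=w'$ by (2.1). This contradicts the strictness of $M$.

(ii) Fix $\beta_0$ with law $K^0$ and with $r>0$, and put $b_0=b(\beta_0)$. By (3.4) and (3.6), $\nu_K(b(\beta),b_0)\le3\delta$ for $\beta$ near $\beta_0$. We first construct a continuous family of monotone graphs $G(\beta)$, with $b(\beta)\in G(\beta)\subset\widehat K$, such that

$$\nu_K(y,b_0)\le5\delta\quad\text{if } y\in G(\beta)\text{ and }(\beta,y)\text{ is near }(\beta_0,b_0). \tag{3.7}$$

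*Case 1: $b_0$ is not in the core of $K^0$.* Choose $c\in K^0$ with $q(c-b_0)<0$, and a selection $P_1$ with $c\in P_1(K^0)$. Then $b_0\notin P_1(K^0)$. Put $G(\beta)=b(\beta)*P_1(K)$. As $(\beta,y)\to(\beta_0,b_0)$, a point $y\in G(\beta)$ lies on a null segment from $b(\beta)$ to $P_1(K)$, at a fraction of its length that tends to zero. So (3.7) follows from Lemma 3.6.

*Case 2: $b_0$ is in the core of $K^0$.* By (2.5), $b_0\in P(K^0)$. For $c\in K$, write $\tilde c=\pi(K,\delta,c,0)$. When $K=K^0$, we have $\tilde b_0=b_0$, and (3.3) gives $q(\tilde c-b_0)>0$ for $c\ne b_0$. Moreover, $q(\tilde c-b_0)\to\infty$ as $|c|\to\infty$, uniformly for $K$ near $K^0$. By compactness, there is $\Lambda\ge1$ such that

$$|c-b_0|\wedge1<\delta+\Lambda q(\tilde c-b_0)\qquad(c\in K),$$

first for $K=K^0$ and then for all $K$ near $K^0$. Consider the closed null-convex set

$$Z=\{y\in\widehat K:\nu_K(y,b_0)\le4\delta+\Lambda q(y-b_0)\}.$$

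By (3.4) and (3.5), it contains $\widetilde K_\delta$, and therefore $P(\widetilde K_\delta)$. It also contains $b(\beta)$ for $\beta$ near $\beta_0$. Hence $G(\beta)=b(\beta)*P(\widetilde K_\delta)$ lies in $Z$, and (3.7) follows.

In both cases put $M(\beta)=S_{t(\beta)}G(\beta)$. This is a strict graph in $\widehat K$ through $\pi(\beta)$. If $y\in M(\beta)$ and $(\beta,y)$ is near $(\beta_0,\pi(\beta_0))$, then $S_{t(\beta)}^{-1}y$ is near $b_0$ and $|y-b_0|\le2\delta$. By (3.7), (3.5) and (3.4), we get $\nu_K(y,y)\le5\delta+2\delta+2\delta$. □

## 4. CONTINUOUS SOLUTION OPERATORS

### 4.1. General Existence Results.

A set $\mathcal N\subset X$ is a *balance relation* if

(N1) $\{(\xi,-\eta):(\xi,\eta)\in\mathcal N\}$ is a maximal monotone operator from $L^p(O)^n$ to $L^{p'}(O)^n$;

(N2) $\operatorname{dist}(z+w_\lambda,\mathcal N)\to0$ as $\lambda\to\infty$, for every $z\in\mathcal N$ and every oscillation $w_\lambda$.

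In particular, $Q(z-z')\le0$ for $z,z'\in\mathcal N$. Let $\mathfrak L$ be the space of fields of laws $K\in L^0(\mathcal E_0)$ with $h\in L^1(O)$. Convergence in $\mathfrak L$ means convergence of the laws in measure and of $h$ in $L^1$. This space is separable and metrizable.

**Theorem 4.1.** *For every balance relation $\mathcal N$ there is a map $\mathfrak S:\mathfrak L\to X$, continuous for the norm of $X$, such that*

$$\mathfrak S(K)\in\mathcal N,\qquad\mathfrak S(K)(x)\in K(x)\ \text{ a.e.}$$

The proof uses the following facts.

**Lemma 4.2.** *Let $\mathcal N$ satisfy* (N1).

(a) *If $z\in X$ and $z(x)\in\Gamma_{h(x)}$ a.e., then $\|z\|_X$ is bounded in terms of $\|h\|_1$ and $\operatorname{dist}(z,\mathcal N)$.*

(b) *Let $z_j\in\mathcal N$ and $z_j(x)\in\Gamma_{h_j(x)}$ a.e. If $h_j\to h$ in $L^1$ and $z_j\to z$ in measure, then $z\in\mathcal N$ and $z_j\to z$ in $X$.*

(c) *If $M\in\mathfrak L$ is a field of strict monotone graphs, there is exactly one $z\in\mathcal N$ with $z(x)\in M(x)$ a.e. It depends continuously on $M$.*

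*Proof.* (a) Compare a nearly closest point of $\mathcal N$ with a fixed point of $\mathcal N$. This gives $Q(z)\le C(1+\|z\|_X)$, whereas $Q(z)\ge\kappa\int W(z)-\|h\|_1$.

(b) By (a) and Fatou's lemma, $z\in X$ and $\int W(z)\le\liminf\int W(z_j)$. For $y\in\mathcal N$, apply Fatou's lemma to the functions $q(z_j-y)-\frac\kappa2W(z_j)+h_j+CW(y)$, which are nonnegative by (2.3). We obtain

$$Q(z-y)\le\frac\kappa2\Big(\int W(z)-\limsup_j\int W(z_j)\Big)\le0.$$

By maximality, $z\in\mathcal N$. The choice $y=z$ then gives $\int W(z_j)\to\int W(z)$, and hence norm convergence.

(c) For $z\in X$, let $y(x)\in M(x)$ satisfy $y^+=z^+$. By (2.1) and (2.3),

$$W(y)\le C(h+W(z)). \tag{4.1}$$

So $y\in X$, and $Q(y-z)<0$ unless $y=z$. Thus the operator from $L^p$ to $L^{p'}$ defined by $M$ is maximal monotone. It is bounded on bounded sets, hence everywhere defined. Its sum with the operator in (N1) is maximal monotone and coercive, hence onto [19, Chapter 32]. This gives existence, and strictness gives uniqueness.

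Let $M_j\to M$, with solutions $z_j$ and $z$. Let $y_j(x)\in M_j(x)$ satisfy $y_j^+=z^+$. By (4.1), $y_j\to z$ in $X$. Since $Q(z_j-z)\le0$ and $z_j$ is bounded, the nonnegative functions $q(z_j-y_j)$ tend to zero in $L^1$. Pass to a subsequence along which this convergence, and those of $M_j$ and $y_j$, hold a.e. For a.e. $x$, the sequence $z_j(x)$ is bounded by (2.3), and each cluster point forms a null pair with $z(x)$ in $M(x)$. Hence $z_j\to z$ a.e., and (b) applies. □

*Proof of Theorem 4.1.* An *$\varepsilon$-solver* is a pair of continuous maps $z:\mathfrak L\to X$ and $\omega:\mathfrak L\to L^0([0,2])$ whose values at each $K$ satisfy

$$z\in\mathcal N,\qquad z(x)\in\widehat{K(x)},\qquad\nu_{K(x)}(z(x),z(x))<\omega(x)\ \text{ a.e.},\qquad\int_O\omega\le\varepsilon|O|.$$

Lemma 4.2(c), applied to $P(K(x))$, gives a $2$-solver with $\omega=2$.

Let $(z,\omega)$ be an $\varepsilon$-solver and $0<\delta\le1/10$. We shall construct an $11\delta$-solver $(z',\omega')$ such that

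$$\|z'(K)-z(K)\|_0\le\varepsilon+4\delta\qquad\text{for all }K\in\mathfrak L. \tag{4.2}$$

*Step 1. Moving the law.* Apply Theorem 3.7 at every $x$. The map $(K,r)\mapsto K_r$ is continuous from $\mathfrak L\times[0,\delta]$ to $\mathfrak L$. By (T3), there is a continuous $r(K)\in(0,\delta]$ such that $K'=K_{r(K)}$ satisfies

$$\|z(K')-z(K)\|_0\le\delta.$$

Write $\bar z=z(K')$ and $\bar\omega=\omega(K')$.

*Step 2. Oscillation.* Introduce a parameter $\tau\in(0,1]$. All choices below are continuous in $s=(K,\tau)$. Let $(w_m)_{m\ge0}$ be dense in $\mathcal W$ for the uniform norm, with $w_0=0$. For a.e. $x$, some $m$ satisfies

$$\int_{\mathbb T}D_{K'(x)}(\bar z(x)+w_m)<\tau,\qquad\int_{\mathbb T}|w_m|\wedge1<\bar\omega(x).$$

These conditions are open in $(K'(x),\bar z(x),\bar\omega(x),\tau)$, so (T4) selects such an index $m(x)$. By (2.4) and (T3), there is $R=R(s)\ge1$ with

$$\int_{\{m>R-1\}}D_{K'}(\bar z)<\tau.$$

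Use (T4) again to choose $m'(x)\in\{m(x),0\}$, where the value $m(x)$ is allowed if $m(x)<R$ and the value $0$ is allowed if $m(x)>R-1$. Put

$$\tilde z(x)=\bar z(x)+w_{m'(x)}(\lambda\bar x).$$

Since $m'$ is bounded, the second term is an oscillation. As $s\to s_0$, the index $m'$ stays bounded and changes on a set of measure tending to zero. By (2.4), the three quantities on the left in (4.3) below are therefore continuous in $s$, uniformly in $\lambda$. By (T1) and (N2), their limits as $\lambda\to\infty$ are less than $(|O|+1)\tau$, at most $\varepsilon$, and zero. So (T3) provides a continuous $\lambda(s)$ for which

$$\int_O D_{K'}(\tilde z)<(|O|+1)\tau,\qquad\|\tilde z-\bar z\|_0<\varepsilon+\delta,\qquad\operatorname{dist}(\tilde z,\mathcal N)<\tau. \tag{4.3}$$

Next consider the closure of the set of $(a,\zeta)\in K(x)\times\mathbb B$ such that

$$W\big(\pi(K(x),r,a,\zeta)-\tilde z(x)\big)<D_{K'(x)}(\tilde z(x))+\tau.$$

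It is nonempty and lower semicontinuous in $(K(x),r,\tilde z(x),\tau)$. By (T4) we obtain a field $\beta(x)=(K(x),r,a(x),\zeta(x))\in\mathcal B$ for which $y=\pi(\beta)$ satisfies

$$\int_O W(y-\tilde z)\le(2|O|+1)\tau. \tag{4.4}$$

*Step 3. Restoring the balance.* Take a countable locally finite open cover $(U_i)$ of $\mathcal B\cap\{r>0\}$ whose closures lie in neighborhoods given by Theorem 3.7(ii). Let $M_i,\rho_i$ be the corresponding data. By (T4), choose $i(x)$ with $\beta(x)\in U_{i(x)}$. Put

$$M(x)=M_{i(x)}(\beta(x)),\qquad\rho(x)=\rho_{i(x)}.$$

This field of strict graphs depends continuously on $s$, and $y(x)\in M(x)\subset\widehat{K(x)}$. Let $z'\in\mathcal N$ be its solution from Lemma 4.2(c). We claim that, for each $K^0\in\mathfrak L$,

$$\|(z'-y)/\rho\|_0\to0\qquad\text{as }(K,\tau)\to(K^0,0). \tag{4.5}$$

Consider any such sequence. By (4.3) and (4.4), $\operatorname{dist}(y,\mathcal N)\to0$. By Lemma 4.2(a), $y$ and $z'$ stay bounded in $X$. Hence the nonnegative functions $q(z'-y)$ tend to zero in $L^1$.

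The distributions of $K(x)$ converge, so they are tight in the Polish space $\mathcal E_0$. Also $r(K)\to r(K^0)>0$, and $a$ is bounded in $L^1$. Therefore, outside sets of uniformly small measure, $\beta(x)$ lies in a fixed compact subset of $\mathcal B\cap\{r>0\}$. This subset meets only finitely many $\overline U_i$. Given $\alpha>0$, strictness, compactness and (2.3) give on it a positive lower bound for $q(y'-\pi(\beta))$ whenever $\beta\in\overline U_i$, $y'\in M_i(\beta)$ and $|y'-\pi(\beta)|\ge\alpha\rho_i$. This proves (4.5).

By (T3), choose a continuous $\tau(K)$ such that $\|(z'-y)/\rho\|_0\le\delta$ and $\|y-\tilde z\|_0\le\delta$. Put

$$\omega'=10\delta+\big(|z'-y|/\rho\big)\wedge1.$$

By Theorem 3.7(ii) and Lemma 3.6, $(z',\omega')$ is an $11\delta$-solver. Adding the estimates for $z'-y$, $y-\tilde z$, $\tilde z-\bar z$ and $\bar z-z$ gives (4.2).

*Step 4. The limit.* Iterate with $\delta=2^{-k}/10$. By (4.2), the solvers $z_k$ converge in measure, uniformly on $\mathfrak L$. Their limit $\mathfrak S$ is therefore continuous in measure. By (3.4), $\mathfrak S(K)(x)\in K(x)$ a.e. Lemma 4.2(b), applied to $z_k(K)$, gives $\mathfrak S(K)\in\mathcal N$. Applied to $\mathfrak S(K_j)$ with $K_j\to K$, it gives norm continuity. □

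**Corollary 4.3.** *For every balance relation $\mathcal N$ there is a continuous map $(K,y)\mapsto z$ from $\mathfrak L\times X$ to $X$ with $z-y\in\mathcal N$ and $z(x)\in K(x)$ a.e.*

*Proof.* By (2.3), the sets $K(x)-y(x)$ are nondegenerate laws for a smaller fixed $\kappa$, with $h$ replaced by $h+CW(y)$. Apply Theorem 4.1 to them. □

### 4.2. Elliptic and Parabolic Problems.

Let $\Omega\subset\mathbb R^n$ be bounded and open. Let $V$ be a closed subspace of $W^{1,p}(\Omega)$ which contains $W_0^{1,p}(\Omega)$ and on which $\|\nabla u\|_p$ is an equivalent norm. The adjoint $\nabla^*:L^{p'}(\Omega)^n\to V^*$ is onto. By the Bartle–Graves theorem, it has a continuous right inverse.

Let $\varphi:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We say that $\varphi$ is *of lower order* if the following holds. Whenever $\varphi(u)<\infty$, and $\phi_j\in C_c^\infty(\Omega)$ have bounded gradients and a common compact support and tend to zero uniformly, there are $r_j\to0$ in $V$ such that

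$$\limsup_j\varphi(u+\phi_j+r_j)\le\varphi(u).$$

Functionals of the boundary trace have this property, with $r_j=0$. So does the indicator of a one-sided obstacle constraint $u\ge u_*$: take $r_j=\|\phi_j\|_\infty\chi$ with a fixed cutoff $\chi$.

**Lemma 4.4.** *If $\varphi$ is of lower order, then*

$$\mathcal N_\varphi=\{(\nabla u,\eta):u\in V,\ -\nabla^*\eta\in\partial\varphi(u)\}$$

*is a balance relation.*

*Proof.* Clearly $Q(z-z')\le0$ on $\mathcal N_\varphi$. Suppose that $Q((\xi,\eta)-z)\le0$ for all $z\in\mathcal N_\varphi$. Since $\mathcal N_\varphi$ is invariant under addition of $\{0\}\times\ker\nabla^*$, we get $\xi\in(\ker\nabla^*)^\perp=\nabla V$. As $\nabla^*$ is onto and $\partial\varphi$ is maximal monotone, $(\xi,\eta)\in\mathcal N_\varphi$. This proves (N1).

For (N2), it suffices by (T2) to consider increments $(\nabla\phi_j,d_j)$, where $\nabla^*d_j=0$. Put $u_j=u+\phi_j+r_j$. Then $u_j\rightharpoonup u$, so $-\nabla^*\eta$ is an $\varepsilon_j$-subgradient of $\varphi$ at $u_j$, with $\varepsilon_j\to0$. By the Brøndsted–Rockafellar theorem, the distance from $(u_j,-\nabla^*\eta)$ to the graph of $\partial\varphi$ tends to zero. Since $\nabla^*$ is open, (N2) follows. □

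Fix $0\le h\in L^1(O)$. Let $\mathcal A(O)$ be the class of Carathéodory maps $\sigma:O\times\mathbb R^n\to\mathbb R^n$ such that, for a.e. $x$, the map $\sigma(x,\cdot)$ satisfies (ND) and

$$\sigma(x,\xi)\cdot\xi\ge\kappa\big(|\xi|^p+|\sigma(x,\xi)|^{p'}\big)-h(x). \tag{4.6}$$

Inequality (4.6) combines the usual growth and coercivity conditions. Convergence in $\mathcal A(O)$ means that $\sup_{|\xi|\le R}|\sigma_j-\sigma|\to0$ in measure for every $R$. Passing to graphs maps $\mathcal A(O)$ continuously into $\mathfrak L$.

**Theorem 4.5.** *There is a continuous map*

$$\mathcal A(\Omega)\times W^{-1,p'}(\Omega)\times W^{1,p}(\Omega)\to W^{1,p}(\Omega),\qquad(\sigma,f,g)\mapsto u,$$

*the Sobolev spaces carrying their norms, such that $-\operatorname{div}\sigma(x,\nabla u)=f$ and $u-g\in W_0^{1,p}(\Omega)$.*

*Proof.* Take $V=W_0^{1,p}(\Omega)$ and $\varphi=0$. Apply Corollary 4.3 with $y=(\nabla g,F)$, where $\nabla^*F=f$ and $F$ depends continuously on $f$. □

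We now show that (ND) is the exact condition.

**Theorem 4.6.** *Let $\sigma:\mathbb R^n\to\mathbb R^n$ be continuous and satisfy (4.6) with constant $h$. Put $Au=-\operatorname{div}\sigma(\nabla u)$ and $V_g=g+W_0^{1,p}(\Omega)$. The following statements are equivalent.*

(a) *$\sigma$ satisfies* (ND).

(b) *For every $g\in W^{1,p}(\Omega)$, the operator $A:V_g\to W^{-1,p'}(\Omega)$ has a norm continuous right inverse.*

(c) *For every $g\in W^{1,p}(\Omega)$ and every norm continuous $B:V_g\to W^{-1,p'}(\Omega)$ with relatively compact range, the equation $Au=Bu$ has a solution in $V_g$.*

*Proof.* Theorem 4.5 shows that (a) implies (b). If $R$ is a continuous right inverse of $A$, Schauder's theorem gives a fixed point $f$ of $B\circ R$, and $u=Rf$ solves $Au=Bu$. So (b) implies (c).

Suppose that (a) fails. Then the core of the graph of $\sigma$ contains a null segment $[z_0-v,z_0+v]$, with $z_0=(\xi_0,\eta_0)$ and $v=(e,d)\ne0$. Since $\sigma$ is single-valued, $e\ne0$. Rotate the coordinates so that $e$ lies along the first axis. Let $g(x)=\xi_0\cdot x$ and

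$$\mathcal N=\{(\nabla u,\eta):u\in V_g,\ \operatorname{div}\eta=0\}.$$

This is a balance relation containing $z_0$. By (N2) and (T3), there is a continuous $\lambda(t)\ge1/t$, $0<t\le1$, such that

$$s_t=\sin(2\pi\lambda(t)x_1)\quad\text{and}\quad y_t=z_0+s_tv\quad\text{satisfy}\quad\operatorname{dist}(y_t,\mathcal N)\le t^2.$$

Put $F_t=ts_te$, $f_t=-\operatorname{div}F_t$ and $f_0=0$. The path $t\mapsto f_t$ is continuous on $[0,1]$, and $f_t\ne0$ for $t>0$.

Let $u\in V_g$ solve $Au=f_t$ with $t>0$, and put $z=(\nabla u,\sigma(\nabla u))$. Then $z-(0,F_t)\in\mathcal N$, and $z$ is bounded independently of $t$ by Lemma 4.2(a). Hence $Q(z-(0,F_t)-y_t)\le Ct^2$. On the other hand, $Q(z-y_t)\ge0$, because $y_t$ takes values in the core. Subtracting and dividing by $t$, we obtain

$$\int_\Omega s_t\,e\cdot(\nabla u-\xi_0)\ge|e|^2\int_\Omega s_t^2-Ct.$$

As $t\to0$, we have $s_t\rightharpoonup0$ and $\int s_t^2\to|\Omega|/2$. So no sequence of such solutions with $t\to0$ converges in norm. It follows that

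$$E_1=\{u\in V_g:Au=f_t\text{ for some }t\in(0,1]\}$$

is closed. It is disjoint from the closed set $E_0=\{u\in V_g:Au=0\}$.

Choose a continuous $\tau:V_g\to[0,1]$ equal to $1$ on $E_0$ and to $0$ on $E_1$, and put $Bu=f_{\tau(u)}$. A solution of $Au=Bu$ with $\tau(u)=0$ would lie in $E_0$, and one with $\tau(u)>0$ would lie in $E_1$. Both are impossible, so (c) fails. □

For the parabolic problem, let $O=\Omega\times(0,T)$ and $p\ge2n/(n+2)$. Put $\mathcal V=L^p(0,T;W_0^{1,p}(\Omega))$, and give $\mathbb W=\{u\in\mathcal V:\partial_tu\in\mathcal V^*\}$ its graph norm. It embeds in $C([0,T];L^2(\Omega))$.

**Theorem 4.7.** *In this setting there is a continuous map $(\sigma,f,u_0)\mapsto u$ from $\mathcal A(O)\times\mathcal V^*\times L^2(\Omega)$ to $\mathbb W$ such that*

$$\partial_tu-\operatorname{div}\sigma(x,t,\nabla u)=f,\qquad u(0)=u_0.$$

*Proof.* Let

$$\mathcal N=\{(\nabla u,\eta):u\in\mathbb W,\ u(0)=0,\ \partial_tu=\operatorname{div}\eta\}.$$

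The time derivative with zero initial value is maximal monotone on $\mathcal V$ [19, Chapter 32]. So (N1) follows as in Lemma 4.4. In (T2) we have $\partial_t\phi_\lambda\to0$ in $\mathcal V^*$, so $\partial_t\phi_\lambda$ is the divergence of a field tending to zero in $L^{p'}$. This gives (N2).

The bounded linear map $(g,F)\mapsto(\partial_tg-\operatorname{div}F,\ g(0))$ sends $\mathbb W\times L^{p'}(O)^n$ onto $\mathcal V^*\times L^2(\Omega)$, because the parabolic $p$-Laplace equation is solvable. Take a continuous right inverse and apply Corollary 4.3 with $y=(\nabla g,F)$. □

**Remark 4.8.** Since the core is null-convex, (ND) holds if $t\mapsto\sigma(\xi+te)\cdot e$ is constant on no interval, for all $\xi$ and all $e\ne0$. In view of (4.6), this covers every flux that is real analytic in $\xi$. We do not claim that solutions are unique, or that the operator in Theorem 4.7 is causal.

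**Remark 4.9.** The use of successive oscillations toward a target set comes from convex integration; see [15]. A link between the absence of null pairs and ellipticity, for connected sets of $2\times2$ matrices, is due to Šverák [17]. Decomposable selections were used in [4] to obtain continuous families of solutions of Lipschitz ordinary differential inclusions. Here Theorems 3.5 and 3.7 take the place of the openness and Lipschitz hypotheses in those methods.

## 5. HEMIVARIATIONAL INEQUALITIES

### 5.1. An Example.

Consider a cylinder with cross-section $\Omega$ in antiplane shear, made of a softening material. The displacement $u$ is scalar, and the stress $\eta$ satisfies

$$\eta\in\partial j(\nabla u),\qquad j(\xi)=\int_0^{|\xi|}\alpha(s)\,ds,$$

where $\partial$ is Clarke's gradient. Suppose that $\alpha(0)=0$, that $\alpha$ is continuous except for finitely many downward jumps in $(0,\infty)$, and that $\alpha(s)$ is comparable to $s^{p-1}$ for large $s$. Then the graph of $\partial j$ is a law for suitable $\kappa$ and $h$.

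This law is nondegenerate if $\alpha$ is constant on no interval. Indeed, interior points of a downward jump are not in the core, so the core contains no segment on which $\xi$ is constant. Along any other null segment of the graph, $\eta$ is an affine function of $\xi=\xi_\perp+te$, where $\xi_\perp\perp e$, and $\eta\cdot e$ is constant. If $\xi_\perp=0$, then $\alpha$ is constant on an interval. If $\xi_\perp\ne0$, then $\alpha(|\xi|)/|\xi|$ is affine in $t$ and its product with $t$ is constant, so $\alpha$ vanishes on an interval.

In particular, sawtooth diagrams with jumps of any size are allowed. The stress may also be multiplied by a Carathéodory modulus $\mu(x,u)$ lying between two positive constants. Adhesion on the boundary adds a nonconvex energy of the trace, and a rigid stop adds a convex constraint.

### 5.2. Problem Formulation.

Let $\Omega$ be a bounded Lipschitz domain, let $V$ be as in Section 4.2, and put $\mathbf V=V^m$. For $1\le i\le m$, let

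$$K_i(x,s,\xi_1,\dots,\xi_{i-1})\in\mathcal E_0,\qquad s\in\mathbb R^m,\quad\xi_j\in\mathbb R^n,$$

be measurable in $x$ and continuous in the other variables. Its constant $h$ is taken to be $h_0(x)+C(|s|^p+\sum_{j<i}|\xi_j|^p)$, with $0\le h_0\in L^1(\Omega)$. We are also given:

- a continuous map $B:\mathbf V\to\mathbf V^*$ that sends bounded sets to relatively compact sets;
- a compact linear map $\gamma$ from $\mathbf V$ to a Banach space, and a locally Lipschitz function $J$ on that space, with Clarke derivative $J^0$;
- a functional $\varphi(u)=\sum\varphi_i(u_i)$, where each $\varphi_i$ is of lower order, and a load $l\in\mathbf V^*$.

The problem is to find $u\in\operatorname{dom}\varphi$ and $\eta_i\in L^{p'}(\Omega)^n$ such that

$$(\nabla u_i,\eta_i)\in K_i(x,u,\nabla u_1,\dots,\nabla u_{i-1})\quad\text{a.e.},\qquad1\le i\le m,$$

and, for all $v\in\mathbf V$,

$$\text{(HI)}\qquad\sum_i\int_\Omega\eta_i\cdot\nabla(v_i-u_i)+\langle Bu,v-u\rangle+J^0(\gamma u;\gamma v-\gamma u)+\varphi(v)-\varphi(u)\ge\langle l,v-u\rangle.$$

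### 5.3. Existence Theorem.

**Theorem 5.1.** *In the setting of Section 5.2, suppose that*

(i) *there is $\kappa_0>0$ such that $\sum\xi_i\cdot\eta_i\ge\kappa_0\sum|\xi_i|^p-h_0(x)$ whenever $(\xi_i,\eta_i)\in K_i(x,s,\xi_1,\dots,\xi_{i-1})$ for all $i$;*

(ii) *$\varphi(0)<\infty$;*

(iii) *there are $k\ge0$ and $0\le r<p$ such that $J^0(\gamma u;-\gamma u)-\langle Bu,u\rangle\le k(1+\|u\|^r)$ for all $u\in\mathbf V$.*

*Then* (HI) *has a solution.*

*Proof.* Given $w\in L^p(\Omega)^m$ and $f\in\mathbf V^*$, solve in turn, for $i=1,\dots,m$,

$$(\nabla u_i,\eta_i)\in K_i(x,w,\nabla u_1,\dots,\nabla u_{i-1}),\qquad f_i-\nabla^*\eta_i\in\partial\varphi_i(u_i), \tag{5.1}$$

using Corollary 4.3 and Lemma 4.4. At each stage the earlier gradients are norm continuous in $(w,f)$, so the next field of laws is continuous in $\mathfrak L$. We obtain a continuous map $u=U(w,f)\in\mathbf V$. Testing (5.1) with $0$, and using (i), (ii) and an affine minorant of $\varphi$, we get

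$$\kappa_1\|u\|^p\le C(1+\|u\|)+\langle f,u\rangle, \tag{5.2}$$

with $\kappa_1>0$ and $C$ independent of $(w,f)$.

Let $\varrho$ be the radial retraction of $\mathbf V$ onto the ball of radius $2R$. Let $\theta:\mathbf V\to[0,1]$ be continuous, equal to $1$ for $\|u\|\le R$ and to $0$ for $\|u\|\ge2R$. With $u=U(w,f)$, define

$$\Theta(w,f)=\{\varrho u\}\times\big\{l-\theta(u)(B\varrho u+\gamma^*\zeta):\zeta\in\partial J(\gamma\varrho u)\big\}.$$

The values of $\Theta$ are nonempty and convex. Its graph is closed, because $\partial J$ is locally bounded and has a norm-weak* closed graph. Its range is relatively compact. Indeed, $B$, $\gamma^*$ and the embedding $\mathbf V\subset L^p(\Omega)^m$ are compact, and $\partial J$ is bounded on the compact image of the ball under $\gamma$. The Kakutani–Fan–Glicksberg theorem, applied on the closed convex hull of the range, gives a fixed point $(w,f)$.

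At this point either $\theta(u)=0$ or $\varrho u=u$. In both cases (iii) gives

$$\langle f,u\rangle\le\|l\|\,\|u\|+k(1+\|u\|^r).$$

By (5.2), $\|u\|$ is bounded independently of $R$. For large $R$ we therefore have $\theta(u)=1$, $w=u$ and $f=l-Bu-\gamma^*\zeta$ with $\zeta\in\partial J(\gamma u)$. Now (HI) follows from (5.1) and the inequality $\langle\zeta,\cdot\rangle\le J^0(\gamma u;\cdot)$. □

**Corollary 5.2.** *Let $\Omega$ be a bounded Lipschitz domain. Let $\sigma,b$ be Carathéodory functions such that, for some $k_0\in L^{p'}(\Omega)$, $h_0\in L^1(\Omega)$ and $\kappa_0>0$,*

$$|\sigma(x,s,\xi)|+|b(x,s,\xi)|\le k_0(x)+C(|s|^{p-1}+|\xi|^{p-1}),$$

$$\sigma(x,s,\xi)\cdot\xi\ge\kappa_0|\xi|^p-h_0(x),\qquad b(x,s,\xi)s\ge-h_0(x).$$

*If $\sigma(x,s,\cdot)$ satisfies* (ND) *for a.e. $x$ and all $s$, then* (P) *has a weak solution for every $f\in W^{-1,p'}(\Omega)$.*

*Proof.* In Theorem 5.1 take $m=1$, $V=W_0^{1,p}(\Omega)$, $J=0$, $\varphi=0$ and $Bu=b(x,u,\nabla u)$. The map $B$ is continuous and bounded into $L^{p'}(\Omega)$, which embeds compactly in $W^{-1,p'}(\Omega)$. □

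**Remark 5.3.**

(1) Condition (iii) corresponds to the one-sided estimate (5.4) of [10]. The pseudomonotonicity and $(S)_+$ hypotheses of [10, Theorem 5.2] have been replaced by nondegeneracy.

(2) Our theorem does not contain the abstract result of [10]. It requires a local principal part of scalar or triangular form and a convex term of lower order. General elasticity systems are not covered; for systems under weak monotonicity assumptions, see [9].

(3) For set-valued laws, nondegeneracy excludes jumps lying in the core. The necessity statement in Theorem 4.6 concerns single-valued fluxes and perturbations that may be nonlocal. We do not claim that (ND) is necessary for the local terms in Corollary 5.2.
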